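\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}_\mu}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Schr\"odinger Gap and Global Stability of Interacting Large-Size Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimally controlled population of non-interacting Langevin agents returns to its stationary density when an associated Schr\"odinger potential tends to infinity. This paper treats agents in $\Rb^d$ which interact through their costs, so that the Schr\"odinger equations become coupled and nonlinear. We assume a quadratic control cost and a Schr\"odinger potential which is bounded from below.

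If the Schr\"odinger operator has discrete spectrum, we prove that solutions approach the stationary state at a rate no smaller than the spectral gap at that state. The boundary data must satisfy an integrability condition but need not be small. The result covers bounded monotone interactions of any strength and nondecreasing local interactions of any growth, without continuity assumptions. A relative defect of monotonicity $\theta<1$ multiplies the rate by $\sqrt{1-\theta}$, and this factor is optimal. Conversely, if the spectrum is not discrete, no positive rate gives an estimate which is uniform over the monotone interactions of each given size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Robotic swarms, crowds and markets are often modeled as a continuum of identical agents, each of which applies its own optimal feedback. A designer acts on such a population by choosing the cost function, and needs to know whether a displaced population returns to the intended density, and how fast.

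Bakshi, Fan and Theodorou \cite{BFT} studied this problem for non-interacting Langevin agents. They wrote the Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations as two linear Schr\"odinger equations with a common potential $V$. Their main theorem, whose proof is set in $L^2(\Rb)$, gives asymptotic stability under the design constraints $V\geq0$ and $V\to+\infty$. This linear theory has since been developed further \cite{GLNW,Claeys}. The case in which costs depend on the population density, that of mean field games (MFGs) \cite{LL,HMC}, is left open in \cite{BFT}. The Schr\"odinger equations are then nonlinear \cite{Gueant,SGU,USG} and cannot be solved by an eigenfunction expansion. Our question is: which designs keep their decay rate when the agents interact, however strongly?

Exponential stability of monotone MFGs on the torus is proved in \cite{CLLP1,CLLP2,CP}. Cirant and Porretta \cite{CiP} allow locally Lipschitz local interactions with a small defect of monotonicity, whose size depends on bounds for the solution. On $\Rb^d$, Cecchin, Conforti, Durmus and Eichinger \cite{CCDE} treat asymptotically monotone drifts and small Lipschitz interactions. Ersland, Jakobsen and Porretta \cite{EJP} treat fractional diffusion with a confining drift, a Lipschitz Hamiltonian and a Lipschitz monotone interaction. Other whole-space results concern displacement monotone games \cite{CM} and games with common noise and quadratic growth \cite{CN}. For quadratic Hamiltonians, Cirant and De Bernardi \cite{CDB} use a symmetry of the system to prove stability of solutions close to equilibrium. Several of these works allow more general Hamiltonians and use stronger norms than we do. To our knowledge, none obtains global stability from the design constraint of \cite{BFT} alone, or attains the Schr\"odinger gap as a global rate for monotone interactions of any strength.

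The main contribution of this paper is such a result, theorem \ref{thm:main}. Let $V$ be bounded from below, and let the Schr\"odinger operator at the stationary density $p^\infty$ have discrete spectrum and gap $\lambda$. Under two one-sided conditions on the interaction, \textbf{(A2)} and \textbf{(A3)} below, solutions on $[0,T]$ satisfy
\[
\|p(t)-p^\infty\|_{L^1}\leq C\big(e^{-\omega t}+e^{-\omega(T-t)}\big),\qquad \omega=\lambda\sqrt{1-\theta}.
\]
Here $\theta<1$ measures the defect of monotonicity. The constant $C$ depends on an integral bound for the boundary data but not on $T$. The passive dynamics may be unstable, $V$ may be non-convex and grow at any rate, and the interaction may be discontinuous. The theorem of \cite{BFT} is the case of zero interaction.

The second contribution concerns sharpness. The formula for $\omega$ and the condition $\theta<1$ cannot be improved (proposition \ref{prop:sharp}). Discreteness of the spectrum is necessary for such an estimate to hold, with a single rate, uniformly over the monotone interactions of each given size (theorem \ref{thm:nec}). In particular a spectral gap, which suffices without interaction, is not enough.

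The third contribution is the construction of solutions when the interaction is continuous (theorem \ref{thm:exist}). For bounded interactions we prescribe an initial density with $p(0)/p^\infty\in L^s(p^\infty\rd x)$, $s>2$. For nondecreasing local interactions of arbitrary growth we prescribe instead the shape of the initial hermitized density.

Section \ref{sec:model} states the problem. Section \ref{sec:schr} introduces the Schr\"odinger variables and a dissipation identity. Section \ref{sec:design} contains the stability theorem and its converse, section \ref{sec:exist} constructs solutions, and section \ref{sec:concl} concludes.

\section{Control of Interacting Populations}\label{sec:model}

We write $s_+=\max(s,0)$. A density is a probability density on $\Rb^d$, $d\geq1$. Norms with subscripts $L^1,L^2,L^\infty$ refer to Lebesgue measure. The constant $C$ may change from line to line.

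\subsection{Control problem}

A representative agent follows
\[
\rd x_s=-\nabla\nu(x_s)\,\rd s+u(s)\,\rd s+\sigma\,\rd w_s,
\]
where $\nu$ is smooth, $\sigma>0$ and $w$ is a Brownian motion. It pays the running cost
\[
q(x_s)+F[p(s)](x_s)+\tfrac R2|u(s)|^2,
\]
where $q$ is locally bounded, $R>0$ and $p(s)$ is the density of the population. The interaction $F$ assigns a measurable function $F[p]$ to each density $p$. It is \emph{bounded} if $\sup_p\|F[p]\|_{L^\infty}<\infty$, and \emph{monotone} if $\int(F[p]-F[p'])(p-p')\,\rd x\geq0$ for all $p,p'$. The problem of \cite{BFT} is the case $F=0$.

\subsection{PDE representation}

Equilibria are described by the HJB-FP system \cite{LL}
\begin{align}
-\partial_tv&=q+F[p]-c-\frac{|\nabla v|^2}{2R}-\nabla v\cdot\nabla\nu+\frac{\sigma^2}{2}\Delta v,\label{HJB}\\
\partial_tp&=\nabla\cdot\Big(\big(\nabla\nu+\tfrac{\nabla v}{R}\big)p\Big)+\frac{\sigma^2}{2}\Delta p,\label{FP}
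\end{align}
with feedback $u=-\nabla v/R$. The constant $c$ only shifts $v$ by a function of time. As in \cite{BFT} we set
\[
V=q+\frac R2|\nabla\nu|^2-\frac{\sigma^2R}{2}\Delta\nu,\qquad H_0=-\frac{\sigma^2}{2}\Delta+\frac{V}{\sigma^2R}.
\]
Throughout the paper $V$ is bounded from below, and $H_0$ is the self-adjoint operator on $L^2$ defined by its quadratic form.

\subsection{Stationary solution}

\begin{itemize}
\item[\textbf{(A0)}] There is a density $p^\infty=\psi^2$ such that $F[p^\infty]\in L^\infty$ and $\psi$ is the positive ground state of $H_0+F[p^\infty]/(\sigma^2R)$.
\end{itemize}
We call the eigenvalue $c/(\sigma^2R)$. Then $p^\infty$ and $v^\infty=-\sigma^2R\log\psi-R\nu$ form a stationary solution of \eqref{HJB}, \eqref{FP}, with feedback $u^\infty$. The function $\psi$ is bounded and $C^1$. Assumption \textbf{(A0)} is in force in sections \ref{sec:schr} and \ref{sec:design}, and theorem \ref{thm:exist} gives sufficient conditions for it. We put
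\[
H=H_0+\frac{F[p^\infty]-c}{\sigma^2R}\geq0,\qquad W[p]=\frac{F[p]-F[p^\infty]}{\sigma^2R}.
\]

\section{Schr\"odinger Approach}\label{sec:schr}

\subsection{The Cole-Hopf variables}

The transforms $f=\exp(-(v+R\nu)/\sigma^2R)$ and $g=p/f$ of \cite{BFT}, which extend those of \cite{Gueant,SGU}, turn \eqref{HJB}, \eqref{FP} into
\begin{equation}\label{NLS}
\partial_tf=(H+W)f,\qquad\partial_tg=-(H+W)g,\qquad W(t,\cdot)=W[f(t)g(t)].
\end{equation}
The function $g$ is called the hermitized density.

\begin{definition}
A solution on $[0,T]$ is a pair of nonnegative functions $f,g\in C([0,T];L^2)$ with $\int fg\,\rd x=1$, for which $W\in L^\infty((0,T)\times\Rb^d)$ and \eqref{NLS} holds in the mild sense. A solution on $[0,\infty)$ is a pair which is a solution on every $[0,T]$.
\end{definition}
The stability estimate \eqref{main} will not depend on the size of $\|W\|_{L^\infty}$.

Let $\mu=p^\infty\rd x$. We write $\av h=\int h\,\rd\mu$, $h^\circ=h-\av h$ and $\|h\|=\av{h^2}^{1/2}$, and we define
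\[
\dv Y=\frac{\sigma^2}{2\psi^2}\nabla\cdot(\psi^2Y),\qquad L=\dv\nabla,\qquad\Gamma(h,k)=\frac{\sigma^2}{2}\nabla h\cdot\nabla k,
\]
with $\Gamma(h)=\Gamma(h,h)$ and $\cE(h)=\av{\Gamma(h)}$. The operator $-L=\psi^{-1}H\psi$ on $L^2(\mu)$ has the form $\cE$, with domain $\cD=\{h\in L^2(\mu)\cap H^1_{\rm loc}:\cE(h)<\infty\}$. The ratios $\phi=f/\psi$ and $\gamma=g/\psi$ satisfy
\begin{equation}\label{lin}
-\partial_t\phi=L\phi-W\phi,\qquad\partial_t\gamma=L\gamma-W\gamma.
\end{equation}
We use the standard theory of these linear equations for bounded $W$. Solutions lie in $L^2(0,T;\cD)$, have time derivative in $L^2(0,T;\cD^*)$, and obey the comparison principle. For $0<t<T$, nonzero nonnegative solutions are positive and belong locally to every parabolic Sobolev space $W^{2,1}_s$, $s<\infty$. Finally, the evolutions \eqref{NLS} are dominated by $e^{Ct}$ times the free heat flow, where $C$ depends on $W$ only through a lower bound.

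\subsection{Dissipation}

Put
\[
m=\phi\gamma=p/p^\infty,\qquad a=\log\phi,\qquad b=\log\gamma,\qquad\ell=a+b,\qquad S=b-a.
\]
Then $u-u^\infty=\sigma^2\nabla a$. We will use the quantities
\[
I(p)=\tfrac12\av{(1+m)\Gamma(\ell)},\qquad M(p)=2\av{W[p](m-1)},\qquad J=\tfrac12\av{(1+m)\Gamma(S)}.
\]
Thus $I$ is a symmetrized relative Fisher information, and $M\geq0$ when $F$ is monotone. For nonzero $h\geq0$ in $L^2(\mu)$ let
\[
X(h)=\log\|h\|-\av{\log h}\in[0,\infty].
\]
This quantity is unchanged when $h$ is multiplied by a positive constant. Jensen's inequality gives $\av h\geq e^{-X(h)}\|h\|$, so that
\begin{equation}\label{XL2}
\big\|\,h/\|h\|-1\,\big\|^2\leq2X(h).
\end{equation}
Our basic functional is
\[
Q=\av{S(m-1)}=\frac{2}{\sigma^2R}\int(v-v^\infty)(p-p^\infty)\,\rd x+\int(p-p^\infty)\log\frac{p}{p^\infty}\,\rd x,
\]
where the second expression is valid when its terms are finite. It is the duality pairing of Lasry and Lions \cite{LL}, corrected so as to be odd under the exchange of $f$ and $g$. The next lemma is the corresponding form of their identity.

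\begin{lemma}\label{lem:diss}
Consider a solution with $X(\phi(t))$ and $X(\gamma(t))$ finite for $0<t<T$. Then $Q$ and $G=\av{(m-1)^2/(m+1)}$ are locally absolutely continuous on $(0,T)$, and
\begin{equation}\label{diss}
\dot Q=-D,\quad D:=J+I+M,\qquad-2X(\phi)\leq Q\leq2X(\gamma),\qquad|\dot G|\leq C(I+J).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{lin}, almost everywhere,
\[
\partial_tm=\dv(m\nabla S),\qquad\partial_tS=L\ell+\tfrac12(\Gamma(S)+\Gamma(\ell))-2W.
\]
With $\mathfrak d=\frac12(1+m)(\Gamma(S)+\Gamma(\ell))$, it follows that
\[
\partial_t\big(S(m-1)\big)=\dv\big(Sm\nabla S+(m-1)\nabla\ell\big)-\mathfrak d-2W(m-1).
\]
Multiply by $\chi_n^2$, where $\chi_n\uparrow1$ are compactly supported cutoffs with $|\nabla\chi_n|\leq1/n$, and integrate against $\rd\mu\,\rd t$ over a compact time interval. The divergence term is at most
\[
\frac Cn\Big(\int\av{\chi_n^2\mathfrak d}\rd t\Big)^{1/2}\Big(\int\av{1+m+mS^2}\rd t\Big)^{1/2}
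\]
in absolute value. The last factor is finite because $me^{|S|}=\max(\phi,\gamma)^2$. Also $S(m-1)\in L^1(\mu)$ at both endpoints. Hence $\int\av{\chi_n^2\mathfrak d}\rd t$ stays bounded, and letting $n\to\infty$ gives $\dot Q=-D$.

Jensen's inequality for the probability measure $m\mu$ gives
\[
Q=\av{mS^\circ}\leq\log\av{me^{S^\circ}}=2X(\gamma)+\av\ell\leq2X(\gamma).
\]
The lower bound follows by exchanging $\phi$ and $\gamma$.

Finally, $j(s)=(s-1)^2/(s+1)$ has $j'(s)$ and $s^2j''(s)$ bounded on $[0,\infty)$. The flux $m\nabla S=\phi\nabla\gamma-\gamma\nabla\phi$ is integrable. The same cutoffs therefore give $\dot G=-\av{m^2j''(m)\Gamma(\ell,S)}$.
\end{proof}

\section{Control Design}\label{sec:design}

The design constraint is the following.
\begin{itemize}
\item[\textbf{(A1)}] $H_0$ has discrete spectrum.
\end{itemize}
It holds if $V(x)\to+\infty$ as $|x|\to\infty$, which is the constraint of \cite{BFT}. It is characterized in terms of $V$ by Molchanov's criterion \cite{MS}. Under \textbf{(A1)} the operator $H$ also has discrete spectrum, and we denote its smallest positive eigenvalue by $\lambda$. The Poincar\'e inequality $\lambda\|h^\circ\|^2\leq\cE(h)$ extends by truncation to all $h\in L^1(\mu)\cap H^1_{\rm loc}$. Applied to $\sqrt m$ it gives $1-\av{\sqrt m}^2\leq I/(2\lambda)$, and hence
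\begin{equation}\label{hell}
\|\sqrt m-1\|^2\leq I/\lambda,\qquad\|p-p^\infty\|_{L^1}^2\leq2I/\lambda.
\end{equation}

\subsection{Interactions and perturbations}

The next two conditions are required for every bounded positive $C^1$ density $p$ with $I(p)<\infty$ and $F[p]\in L^\infty$. The constants $\theta\in[0,1)$ and $K>0$ do not depend on $p$.
\begin{itemize}
\item[\textbf{(A2)}] $M(p)\geq-\theta I(p)$.
\item[\textbf{(A3)}] $\av{W[p]}-W[p]\leq K\big(1+I(p)+M(p)\big)$ almost everywhere.
\end{itemize}

\begin{remark}\label{rem:ex}
Every bounded $F$ which satisfies \textbf{(A2)} satisfies \textbf{(A3)}. Every monotone $F$ satisfies \textbf{(A2)} with $\theta=0$. More generally, by \eqref{hell}, the inequality
\[
\int(F[p]-F[p^\infty])(p-p^\infty)\,\rd x\geq-\eta\|p-p^\infty\|_{L^1}^2,\qquad0\leq\eta<\sigma^2R\lambda/4,
\]
implies \textbf{(A2)} with $\theta=4\eta/(\sigma^2R\lambda)$.

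Now let $F[p](x)=\Phi(p(x))$ for any nondecreasing $\Phi:[0,\infty)\to\Rb$. Then $W(p-p^\infty)\geq0$ pointwise, and $W\geq-C$ because $p^\infty$ is bounded. Moreover $W\leq C$ where $p\leq2p^\infty$, and $Wp^\infty\leq W(p-p^\infty)$ elsewhere. Therefore
\begin{equation}\label{local}
W\geq-C,\qquad\av W\leq C+M/2,
\end{equation}
and \textbf{(A2)}, \textbf{(A3)} hold with $\theta=0$.
\end{remark}

On an infinite horizon, a mild condition at infinity replaces the terminal condition.
\begin{definition}
A solution on $[0,\infty)$ is admissible if $\liminf_{t\to\infty}X(\phi(t))<\infty$.
\end{definition}
The initial perturbation is restricted only by $0\leq g(0)\in L^2$ and by the normalization of mass.

\subsection{Stability}

We need two lemmas. In the first, part (a) is the super Poincar\'e inequality \cite{Wang}. Part (b) says that the Poincar\'e inequality keeps its sharp constant, up to a cubic error, when a weight and a remainder are added. Let $r(s)=\min(s^2,|s|^3)$.

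\begin{lemma}\label{lem:spec}
Let \textbf{(A1)} hold.

(a) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\|h\|^2\leq\varepsilon\cE(h)+C_\varepsilon\av{|h|}^2$ for all $h\in\cD$.

(b) For every $B>0$ there is $C_B$ such that, for all $h,z\in\cD$ with $\av h=0$ and $0\leq z\leq\frac12$,
\[
\av{(1-z)\Gamma(h)}\geq\lambda\|h\|^2+B\av{r(h)}-C_B\|h\|^2\big(\|h\|+\|z\|+\cE(z)^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Part (a) is Ehrling's lemma for the compact embedding $\cD\subset L^2(\mu)$ followed by the embedding $L^2(\mu)\subset L^1(\mu)$.

For (b), let $-Le=\lambda'e$ and let $e_n$ be $e$ truncated at $\pm n$. Testing the equation with $ee_n^2$ gives $\cE(ee_n)\leq\frac43\lambda'\|ee_n\|^2$. Since $\av{|ee_n|}\leq\|e\|^2$, part (a) bounds $ee_n$ in $\cD$. Hence $\av{e^4}$ and $\av{e^2\Gamma(e)}$ are finite. Testing with $ze_n$ and letting $n\to\infty$ now gives
\begin{equation}\label{eig}
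\av{z\Gamma(e)}=\lambda'\av{ze^2}-\av{e\Gamma(e,z)}\leq C_e\big(\|z\|+\cE(z)^{1/2}\big).
\end{equation}
Write $h=h_0+h_1$, where $h_0$ is the projection on the finitely many eigenfunctions with eigenvalue at most $4\lambda+16B$. Since $\Gamma(h)\leq3\Gamma(h_0)+\frac32\Gamma(h_1)$ and $z\leq\frac12$,
\[
\av{(1-z)\Gamma(h)}\geq\cE(h_0)+\tfrac14\cE(h_1)-3\av{z\Gamma(h_0)}\geq\lambda\|h\|^2+4B\|h_1\|^2-3\av{z\Gamma(h_0)}.
\]
The last term is controlled by \eqref{eig}, because $\Gamma(h_0)\leq\|h\|^2\sum_e\Gamma(e)$, where the sum runs over these orthonormal eigenfunctions. It remains to use $r(h)\leq8|h_0|^3+4h_1^2$ and $\av{|h_0|^3}\leq C_B\|h\|^3$.
\end{proof}

The second lemma adapts Nash's estimate for the mean of a logarithm \cite{Nash}. It applies to $\gamma$, and to $\phi$ in reversed time.

\begin{lemma}\label{lem:log}
Let \textbf{(A1)} hold, and let $h\geq0$ be a nonzero solution of $\partial_th=Lh-Wh$ on $[0,T]$ with $W$ bounded.

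(a) For $t>0$, $X(h(t))$ is bounded in terms of $H$, $t$, $\|W\|_{L^\infty}$ and $\|h(0)\|/\av{h(0)}$.

(b) Let $X(h(0))<\infty$ and $\av W-W\leq K+k(t)$, with $k\geq0$ integrable. Then $\av{\log h}$ and $X(h)$ are absolutely continuous on $[0,T]$, and
\begin{gather}
\tfrac{\rd}{\rd t}\av{\log h}=\cE(\log h)-\av W,\qquad\tfrac{\rd}{\rd t}X(h)\leq K+k,\label{logder}\\
X(h(t))\leq\max\{X(h(0)),X_K\}+\int_0^tk\,\rd s,\label{Xbound}
\end{gather}
where $X_K$ depends only on $H$ and $K$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$ the chain rule gives
\begin{equation}\label{logeps}
\tfrac{\rd}{\rd t}\av{\log(h+\varepsilon)}=\cE(\log(h+\varepsilon))-\av{Wh/(h+\varepsilon)}.
\end{equation}

(a) Normalize $\av{h(0)}=1$. On $[0,t]$, $\av h$ is bounded below and $\|h\|$ is bounded above in terms of the listed data. The Paley-Zygmund inequality gives $c_0>0$ with $\mu(h\geq c_0)\geq c_0$ on $[0,t]$. By \eqref{logeps} and the Poincar\'e inequality, $Y=(\log c_0-\av{\log(h+\varepsilon)})_+$ satisfies $\dot Y\leq-\lambda c_0Y^2+\|W\|_{L^\infty}$. Thus
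\[
Y(t)\leq(\lambda c_0t)^{-1}+\big(\|W\|_{L^\infty}/\lambda c_0\big)^{1/2},
\]
and we let $\varepsilon\to0$.

(b) Letting $\varepsilon\to0$ in the integrated form of \eqref{logeps} gives the first identity. Consequently
\[
\tfrac{\rd}{\rd t}X(h)\leq K+k-\Theta,\qquad\Theta:=\cE(h)/\|h\|^2+\cE(\log h).
\]
Suppose that $\Theta\leq K$ at some time, and normalize $\|h\|=1$ at that time. Lemma \ref{lem:spec}(a) bounds $\av h$ from below, so $\mu(h\geq c_1)\geq c_1$ with $c_1=c_1(H,K)>0$. The Poincar\'e inequality for $\log h$ gives $c_1(X(h)+\log c_1)_+^2\leq K/\lambda$, that is, a bound $X(h)\leq X_K$. Hence $\frac{\rd}{\rd t}X(h)\leq k$ at almost every time at which $X(h)>X_K$. This proves \eqref{Xbound}.
\end{proof}

\begin{theorem}\label{thm:main}
Let \textbf{(A0)}--\textbf{(A3)} hold and put $\omega=\lambda\sqrt{1-\theta}$.

(i) For every $A>0$ there is $C=C(H,\theta,K,A)$ such that every solution on any interval $[0,T]$ with $X(\gamma(0))\leq A$ and $X(\phi(T))\leq A$ satisfies, for all $t\in[0,T]$,
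\begin{multline}\label{main}
\|p(t)-p^\infty\|_{L^1}^2+\int_{[t-1,t+1]\cap[0,T]}\Big(X(\phi)+X(\gamma)+\int|u-u^\infty|^2(p+p^\infty)\,\rd x\Big)\rd s\\
\leq C\big(e^{-2\omega t}+e^{-2\omega(T-t)}\big).
\end{multline}

(ii) Every admissible solution on $[0,\infty)$ satisfies \eqref{main} for $t\geq2$ with right-hand side $Ce^{-2\omega t}$, where $C$ may depend on the solution. Moreover $f/\|f\|_{L^2}$ and $g/\|g\|_{L^2}$ converge to $\psi$ in $L^2$ as $t\to\infty$.
\end{theorem}

\begin{proof}
On $\Rb^d$, large values of $\phi$ and $\gamma$ can contribute to $Q$ while contributing little to $D$. We therefore add two tail terms to $Q$, with opposite signs. Put $\kappa=\sqrt{1-\theta}$. Constants depend only on $H,\theta,K,A$, and relations involving $D$ or time derivatives hold for almost every time.

\emph{Step 1: global bounds.} By lemma \ref{lem:log}(a), lemma \ref{lem:diss} applies. Assumption \textbf{(A2)} gives $D\geq J+\kappa^2I\geq0$, and \textbf{(A3)} gives $\av W-W\leq K(1+D)$. Since $W$ is bounded, lemma \ref{lem:log}(b) shows that $X(\gamma)$ and $X(\phi)$ are continuous on $[0,T]$. Now \eqref{diss}, followed by \eqref{Xbound} with $k=KD$, yields
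\begin{equation}\label{global}
\int_0^TD\,\rd t\leq4A,\qquad X(\phi(t))+X(\gamma(t))\leq C\quad\text{on }[0,T].
\end{equation}

\emph{Step 2: comparison of $Q$ with a quadratic quantity.} Define
\[
y_f=\|(e^{a^\circ}-2)_+\|^2,\quad y_g=\|(e^{b^\circ}-2)_+\|^2,\quad y=y_f+y_g,\quad N=\av{r(S^\circ)+r(\ell^\circ)}.
\]
We have $\|e^{a^\circ}\|=e^{X(\phi)}$ and $\|e^{b^\circ}\|=e^{X(\gamma)}$, so $y\leq C$. The Poincar\'e inequality gives
\begin{equation}\label{ND}
N\leq\|S^\circ\|^2+\|\ell^\circ\|^2\leq CD.
\end{equation}
Since $Q=e^{\av\ell}\av{S^\circ(e^{\ell^\circ}-1)}$ and $\av\ell\leq0$,
\[
|Q|\leq\|S^\circ\|\|\ell^\circ\|+\av{|S^\circ|(e^{\ell^\circ}-1-\ell^\circ)}.
\]
Where $\ell^\circ\leq2\log3$, the last integrand is at most $C|S^\circ|\min(|\ell^\circ|,|\ell^\circ|^2)\leq C(r(S^\circ)+r(\ell^\circ))$. Elsewhere $E=\max(e^{a^\circ},e^{b^\circ})$ exceeds $3$, and the integrand is at most $e^{\ell^\circ+|S^\circ|}=E^2\leq9(E-2)^2$. Thus $\Psi:=Q+y_g-y_f$ satisfies
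\begin{equation}\label{Psibound}
\max(|Q|,|\Psi|)\leq\|S^\circ\|\|\ell^\circ\|+C_1(N+y)\leq C(D+y).
\end{equation}

\emph{Step 3: the tails.} The function $h=e^{b^\circ}$ solves $\partial_th=Lh+(\av W-W-\cE(b))h$, by \eqref{logder}. Testing with $\xi=(h-2)_+$ gives
\[
\dot y_g\leq-2\cE(\xi)+2K(1+D)\av{h\xi}.
\]
Let $\beta=\mu(h>2)$. Since $2b^\circ=S^\circ+\ell^\circ$, we have $\beta\leq CN$. Also $\av\xi^2\leq\beta y_g$ and $\av{h\xi}=y_g+2\av\xi\leq C\sqrt{y_g}$. For any $\varepsilon>0$, Young's inequality therefore gives
\[
\dot y_g\leq-2\cE(\xi)+C_\varepsilon y_g+\varepsilon N+CD\sqrt y.
\]
For any $\Lambda>0$, lemma \ref{lem:spec}(a) gives $(\Lambda+C_\varepsilon)y_g\leq2\cE(\xi)+C_{\Lambda,\varepsilon}\beta y_g$, and $\beta y_g\leq CD\sqrt y$. The same argument applies to $y_f$ in reversed time. Hence
\begin{equation}\label{tails}
\dot y_g\leq-\Lambda y_g+\varepsilon N+C_2D\sqrt y,\qquad-\dot y_f\leq-\Lambda y_f+\varepsilon N+C_2D\sqrt y.
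\end{equation}
Fix $\Lambda=2\omega C_1+1$, and use \eqref{ND} to fix $\varepsilon$ with $2\varepsilon N\leq D/4$. This fixes $C_2$, and
\begin{equation}\label{Psider}
\dot\Psi\leq-D-\Lambda y+2\varepsilon N+2C_2D\sqrt y.
\end{equation}

\emph{Step 4: decay at some rate.} By \eqref{global} and \eqref{tails}, $\int_0^T(D+y)\rd t\leq C$. Let $n\geq1$ and $T>2n$. There are times $s_1\in(0,n)$ and $s_2\in(T-n,T)$ at which \eqref{Psibound} holds and $D+y\leq C/n$. Then
\[
\int_{s_1}^{s_2}D\,\rd t=Q(s_1)-Q(s_2)\leq C/n.
\]
Integrating the first inequality of \eqref{tails} forward from $s_1$ and the second backward from $s_2$, we get $y\leq C/n$ on $[s_1,s_2]$. Fix $n$, independently of $T$, so large that $2C_2\sqrt y\leq\frac14$ there. If $T\leq2n$, this step and the next are not needed. On $[s_1,s_2]$ we obtain, for some $c_2>0$,
\begin{equation}\label{crude}
\dot\Psi\leq-\tfrac12(D+y)\leq-c_2|\Psi|.
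\end{equation}

\emph{Step 5: the exact rate.} Let $z=\frac12(1-m)_+$. Then $\frac12(1+m)\geq1-z$, $\Gamma(z)\leq\frac14\Gamma(\ell)$ and $z\leq|1-\sqrt m|$. By \eqref{hell}, $\|z\|^2+\cE(z)\leq CD$. Apply lemma \ref{lem:spec}(b) to $S^\circ$ and to $\ell^\circ$, with $\kappa^2B=2\omega C_1+2\varepsilon$. This gives
\begin{align*}
D\geq J+\kappa^2I&\geq\lambda\big(\|S^\circ\|^2+\kappa^2\|\ell^\circ\|^2\big)+\kappa^2BN-CD^{3/2}\\
&\geq2\omega\|S^\circ\|\|\ell^\circ\|+(2\omega C_1+2\varepsilon)N-CD^{3/2}.
\end{align*}
Together with \eqref{Psibound} and \eqref{Psider}, it shows that $\dot\Psi+2\omega|\Psi|\leq C(D+y)^{3/2}$. We use this inequality when $D+y\leq4\omega|\Psi|$, and the first inequality of \eqref{crude} otherwise. In both cases
\begin{equation}\label{fine}
\dot\Psi\leq-2\omega|\Psi|+C|\Psi|^{3/2}\quad\text{on }[s_1,s_2].
\end{equation}
The function $\Psi$ is bounded by $C$ and nonincreasing on $[s_1,s_2]$. If $\Psi(t)>0$, then $\Psi>0$ on $[s_1,t]$, and \eqref{crude} gives $\int_{s_1}^t\sqrt\Psi\,\rd s\leq C$. Dividing \eqref{fine} by $\Psi$ and integrating yields $\Psi(t)\leq Ce^{-2\omega t}$. If $\Psi(t)<0$, the same argument backward from $s_2$ yields $|\Psi(t)|\leq Ce^{-2\omega(T-t)}$.

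\emph{Step 6: proof of (i).} For $n+1\leq t\leq T-n-1$, integration of \eqref{crude} now gives
\begin{equation}\label{window}
\int_{[t-1,t+1]\cap[0,T]}(D+y)\,\rd s\leq C\big(e^{-2\omega t}+e^{-2\omega(T-t)}\big).
\end{equation}
For the other $t$ the sum of exponentials is bounded below. There \eqref{window} follows from \eqref{global}, and the bound on $\|p(t)-p^\infty\|_{L^1}\leq2$ is trivial.

Considering separately the sets where $e^{b^\circ}\leq3$ and $e^{b^\circ}>3$, we find
\[
2X(\gamma)=\log\av{e^{2b^\circ}}\leq\av{e^{2b^\circ}-1-2b^\circ}\leq C(\|b^\circ\|^2+y_g)\leq C(D+y).
\]
The same holds for $\phi$. The control term in \eqref{main} equals $2\sigma^2\av{(1+m)\Gamma(a)}\leq2\sigma^2(I+J)\leq CD$. Finally $\|p-p^\infty\|_{L^1}^2\leq2G$ by the Cauchy-Schwarz inequality, $G\leq2\|\sqrt m-1\|^2\leq CD$, and $|\dot G|\leq CD$. Hence $G(t)\leq C\int_{t-1}^{t+1}D\,\rd s$ for $1\leq t\leq T-1$. This proves \eqref{main}.

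\emph{Step 7: proof of (ii).} By lemma \ref{lem:log}(a), $X(\gamma(1))<\infty$. Apply (i) on $[1,T_j]$, where $T_j\to\infty$ and $X(\phi(T_j))$ is bounded, and let $j\to\infty$. This gives the estimate, and shows that $D$, $X(\phi)$ and $X(\gamma)$ are integrable on $[1,\infty)$. For $\delta>0$ and large $t$, \eqref{logder} gives
\[
X(\gamma(t))\leq\frac1\delta\int_{t-\delta}^tX(\gamma)\,\rd s+K\delta+K\int_{t-\delta}^tD\,\rd s.
\]
Letting $t\to\infty$ and then $\delta\to0$ shows that $X(\gamma(t))\to0$. For $\phi$ we use the interval $[t,t+\delta]$. The last claim follows from \eqref{XL2}.
\end{proof}

\begin{remark}
For $F=0$ the steady state controller corresponds to $f=\psi$, which is admissible, and to $g=\psi+\tilde g$ with $\tilde g\perp\psi$. Part (ii) gives $\|\tilde g(t)\|_{L^2}\to0$, and signed perturbations follow by linearity. This is the stability theorem of \cite{BFT}.

The theorem also gives a design rule. Start from a non-interacting design which satisfies \textbf{(A1)}, with stationary density $p^\infty$ and gap $\lambda$, and replace $q$ by $q-F[p^\infty]$. If $F$ is bounded and monotone, or local and nondecreasing, the interacting population has the same stationary density and the same guaranteed rate $\lambda$, whatever the strength of $F$.
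\end{remark}

\subsection{Sharpness of the rate and of the design constraint}

The first example rests on the familiar fact that adding a multiple of the Bohm potential rescales the diffusion.

\begin{proposition}\label{prop:sharp}
Let either $\theta=0$ and $H$ be any operator as above with discrete spectrum, or $\theta\in(0,1]$ and $H$ be a harmonic oscillator. There are a bounded interaction with $M\geq-\theta I$, an admissible solution and $c_3>0$ such that $\|p(t)-p^\infty\|_{L^1}\geq c_3e^{-\lambda\sqrt{1-\theta}\,t}$ for all $t\geq0$.
\end{proposition}
\begin{proof}
Take $h\in C_c^\infty$ with $\av h=0$ and $|h|\leq\frac12$, not orthogonal to the eigenspace of $\lambda$. If $m=p/p^\infty$ equals $1+e^{sL}h$ for some $s\geq0$, put
\[
W[p]=\theta\,\frac{L\sqrt m}{\sqrt m}=\frac\theta2\Big(L\ell+\frac12\Gamma(\ell)\Big).
\]
Put $W[p]=0$ for all other $p$. In the harmonic case $e^{sL}$ is an Ornstein-Uhlenbeck semigroup, so $Le^{sL}h$ and $\nabla e^{sL}h$ are uniformly bounded. Hence $W$ is bounded. Integration by parts gives $M=-\theta I$ on the chosen densities, and $M=0$ on the others.

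Let $\kappa=\sqrt{1-\theta}$ and $m(t)=1+e^{\kappa tL}h$. Then $\partial_t\ell=\kappa(L\ell+\Gamma(\ell))$, and substitution shows that $\phi=m^{(1-\kappa)/2}$ and $\gamma=m^{(1+\kappa)/2}$ solve \eqref{lin}. The solution is admissible because $\frac12\leq m\leq\frac32$. By the spectral theorem, $\|p(t)-p^\infty\|_{L^1}\geq\av{h\,e^{\kappa tL}h}\geq c_3e^{-\kappa\lambda t}$.
\end{proof}

In the next theorem $H$ and $p^\infty$ are fixed. We vary the interaction while keeping $F[p^\infty]$ unchanged.

\begin{theorem}\label{thm:nec}
Suppose that \textbf{(A0)} holds and \textbf{(A1)} fails. For every $\omega>0$ there is $k$ with the following property. For every $C>0$ there are a horizon $T$, a monotone interaction which is Lipschitz from $L^1$ to $L^\infty$ and has $|W[p]|\leq k+1$, and a solution on $[0,T]$ with $X(\gamma(0)),X(\phi(T))\leq2$, such that
\[
\|p(T/2)-p^\infty\|_{L^1}>Ce^{-\omega T/2}.
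\]
\end{theorem}

Thus \textbf{(A1)} holds if and only if there is one rate $\omega>0$ for which \eqref{main} holds for all bounded monotone interactions, with a constant depending only on $H$, $A$ and $\sup_p\|W[p]\|_{L^\infty}$. In that case the best such rate is $\lambda$.

\begin{proof}
For some $\Sigma>0$ the spectral subspace of $H$ for $[0,\Sigma]$ is infinite dimensional. Let $\chi_j$ be the absolute values of an orthonormal sequence in it. Their quadratic forms are at most $\Sigma$, so $\int\chi_je^{-TH}\chi_j\,\rd x\geq e^{-\Sigma T}$ by Jensen's inequality. By Rellich's theorem $\chi_j\to0$ in $L^2_{\rm loc}$, and hence weakly in $L^2$.

Fix a nonzero $h\in C_c^\infty$ with $\av h=0$ and $|h|\leq\frac12$. Put $\beta=\cE(h)/\|h\|^2$ and choose $k>\max(1,\Sigma,4\beta\Sigma/\omega)$. For $T\geq1$ define
\[
\tau=\frac{\Sigma T}{k},\qquad\alpha=\|h\|^2e^{-\beta\tau},\qquad\delta=\frac{\alpha}{12T},\qquad\eta_*=\frac{\delta\alpha}{12k}.
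\]
Jensen's inequality gives $\av{he^{tL}h}\geq\alpha$ for $t\leq\tau$. For a radius $\rho$ let
\[
U=\delta h-k\mathbf 1_{\{|x|>\rho\}},\qquad W[p]=U\,\zeta\Big(\int U(p-p^\infty)\,\rd x\Big),\qquad\zeta(s)=\min\Big(1,\frac{2s_+}{\delta\alpha}\Big).
\]
This interaction is Lipschitz and $|W[p]|\leq k+1$. It is monotone because $\zeta$ is nondecreasing.

Given $z\in C([0,T];[0,1])$, solve the linear equations \eqref{NLS} with potential $z(t)U$. We take $f=f_0+f_1$ and $g=g_0+g_1$, where
\[
f_0(T)=\psi,\qquad g_0(0)=(1+h)\psi,\qquad f_1(T)=g_1(0)=\chi_j.
\]
Put $Z=\int fg\,\rd x$ and $p=fg/Z$. By Duhamel's formula, $z\mapsto\zeta(\int U(p-p^\infty)\rd x)$ is a continuous map of $C([0,T];[0,1])$ into itself. Its image is equicontinuous, because $e^{-(s+s')H}-e^{-sH}$ has norm at most $\min(1,s'/s)$. Schauder's theorem gives a fixed point $z$. Then $(f,g/Z)$ is a solution, with $X(\gamma(0))\leq\log5$ and $X(\phi(T))\leq\log2$.

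Below, $o(1)$ refers to letting $j\to\infty$ and then $\rho\to\infty$ with $T$ fixed. It is uniform in $t$ and $z$. By comparison, $f_0,g_0\leq C_T\psi$. Hence the cross terms $f_0g_1$ and $f_1g_0$, whose integrals are constant in time, are $o(1)$ in $L^1$. By Duhamel's formula, dropping the indicator term from $U$ changes $f_0$ and $g_0$ by $o(1)$ in $L^2$. Dropping the term $\delta h$ then changes their product by a factor between $e^{-\delta T/2}$ and $e^{\delta T/2}$. With $\bar p=p^\infty(1+e^{tL}h)$ we obtain
\begin{equation}\label{bulk}
\|f_0g_0-\bar p\|_{L^1}\leq\delta T+o(1),\qquad\int_{|x|>\rho}f_0g_0\,\rd x=o(1).
\end{equation}
For $s>0$ the operator $\mathbf 1_{\{|x|\leq\rho\}}e^{-sH}$ is Hilbert-Schmidt, by domination with the heat kernel. It therefore maps $\chi_j$ to a sequence tending to $0$ in $L^2$. By comparison and Duhamel's formula, replacing the indicator in $U$ by $1$ changes $g_1(T)$ by $o(1)$. Therefore
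\begin{equation}\label{bump}
\eta:=\int f_1g_1\,\rd x\geq\exp\Big(k\int_0^Tz\,\rd t-\delta T-\Sigma T\Big)-o(1),\qquad\int_{|x|\leq\rho}(f_1g_1)(T/2)\,\rd x=o(1).
\end{equation}

Choose $\rho$ and then $j$ so that all these errors are small compared with $\eta_*$. We claim that $\eta\geq\eta_*$. Otherwise \eqref{bulk} gives $\|fg-\bar p\|_{L^1}\leq\alpha/4$. It follows that $\|p-\bar p\|_{L^1}\leq\alpha/2$ and $\int_{|x|>\rho}p\,\rd x\leq3\eta_*$. For $t\leq\tau$ we then have
\[
\int U(p-p^\infty)\,\rd x\geq\tfrac34\delta\alpha-3k\eta_*=\tfrac12\delta\alpha.
\]
So $z=1$ on $[0,\tau]$, and \eqref{bump} gives $\eta\geq e^{-\delta T}-o(1)>\eta_*$, a contradiction.

Since $\frac12\leq Z\leq2+\eta$, the density $p(T/2)$ has mass at least $\eta_*/3-o(1)$ in $\{|x|>\rho\}$, where $p^\infty$ has mass $o(1)$. Hence
\[
\|p(T/2)-p^\infty\|_{L^1}\geq\frac{\eta_*}{4}=\frac{\|h\|^4}{576\,kT}\,e^{-2\beta\Sigma T/k}.
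\]
As $2\beta\Sigma/k<\omega/2$, this exceeds $Ce^{-\omega T/2}$ for large $T$.
\end{proof}

\section{Construction of the Control}\label{sec:exist}

Theorem \ref{thm:main} applies to every solution and does not need uniqueness. We now show that solutions exist for continuous interactions. The terminal condition $f(T)=\psi$ means that the terminal cost is $v^\infty$.

\begin{theorem}\label{thm:exist}
Let \textbf{(A1)} hold.

(a) Let $F$ be bounded, and continuous from $L^1$ to $L^1_{\rm loc}$. Then \textbf{(A0)} holds. Let $p_0$ be a density with $m_0=p_0/p^\infty\in L^s(\mu)$ for some $s>2$. For each $T\geq1$ there is a solution with $p(0)=p_0$ and $f(T)=\psi$, and $X(\gamma(1))$ is bounded over all such solutions, independently of $T$. There is also an admissible solution on $[0,\infty)$ with $p(0)=p_0$.

(b) Let $F[p]=\Phi(p)$ with $\Phi:[0,\infty)\to\Rb$ continuous and nondecreasing. Then \textbf{(A0)} holds. Let $0\leq g_*\in L^2\cap L^\infty$ with $X(g_*/\psi)<\infty$. There are solutions on each $[0,T]$ with $f(T)=\psi$, and an admissible solution on $[0,\infty)$, for which $g(0)$ is a multiple of $g_*$.
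\end{theorem}
\begin{proof}
(a) Send a density $p$ to the square of the normalized ground state of $H_0+F[p]/(\sigma^2R)$. These ground states are bounded in the form domain, so by \textbf{(A1)} the image is relatively compact in $L^1$. If $p_j\to p$, every limit of the ground states is a nonnegative normalized eigenfunction of the limiting operator, and hence its ground state. The map is therefore continuous, and Schauder's theorem gives \textbf{(A0)}.

Let $B>0$ bound $|W[p]|$, and consider the set $\{|W|\leq B\}$ in $L^2(\rd t\otimes\mu)$. Given $W$ in it, solve \eqref{lin} with $\phi(T)=1$ and $\gamma(0)=m_0/\phi(0)$. Note that $e^{-BT}\leq\phi\leq e^{BT}$. The map $W\mapsto W[\phi\gamma p^\infty]$ is continuous by Duhamel's formula. Its image is relatively compact, since the pairs $(\phi,\gamma)$ are relatively compact in $L^2(\rd t\otimes\mu)$ by the Aubin-Lions lemma. Schauder's theorem gives a solution.

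For any such solution, \eqref{Xbound} gives $X(\phi)\leq X_{2B}$. Let $\hat\phi=\phi/\av\phi$ and $h=\hat\phi^{-n}$ with $n\geq1$. In reversed time, \eqref{lin} and lemma \ref{lem:spec}(a) give
\[
\tfrac{\rd}{\rd t}\|h\|^2\leq-4\cE(h)+4nB\|h\|^2\leq-2\|h\|^2+C\av h^2.
\]
For $z>1$ we have $\av h^2\leq2z^2+2\mu(h>z)\|h\|^2$, and $\mu(h>z)\leq n(1+X_{2B})/\log z$ by Markov's inequality. For large $z$ this gives $\frac{\rd}{\rd t}\|h\|^2\leq-\|h\|^2+C$. So all negative moments of $\hat\phi$ are bounded independently of $T$. Rescale the pair so that $\av{\phi(0)}=1$. Then $\|\gamma(0)\|\leq C$ by H\"older's inequality, and $\av{\gamma(0)}\geq\av{\sqrt{m_0}}^2$ by the Cauchy-Schwarz inequality. Lemma \ref{lem:log}(a) bounds $X(\gamma(1))$.

Now let $T\to\infty$ with this normalization. On each fixed interval $\|\gamma\|$ and $\|\phi\|\leq e^{X_{2B}}\av\phi$ are bounded. Along a subsequence $\phi$ and $\gamma$, and therefore $W$, converge in $L^2(\rd t\otimes\mu)$ on bounded intervals and at almost every time. By Duhamel's formula $\phi(0)$ converges strongly, and we may assume that $\gamma(0)$ converges weakly. The limit is a solution with $p(0)=p_0$. It is admissible because $X$ is lower semicontinuous, by Fatou's lemma applied to $h-\log h$.

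(b) Let $\Phi_n=\min(\Phi,n)$, which defines a bounded continuous interaction. To prove \textbf{(A0)} we may assume that $\Phi$ is unbounded, $\Phi(0)=0$ and $V\geq0$. By (a), $\Phi_n$ has a stationary density $p_n=\psi_n^2$, with constant $c_n\geq\int\Phi_n(p_n)p_n\,\rd x$. For a fixed $\chi\in C_c^\infty$ with $\|\chi\|_{L^2}=1$, the variational principle gives
\[
c_n\leq C+\int\Phi_n(p_n)\chi^2\,\rd x\leq C+\Phi(2\|\chi\|_{L^\infty}^2)+\tfrac12c_n.
\]
Thus $c_n$ is bounded. Choose $z>0$ with $\Phi(z^2)>\sup_nc_n$, and take $n\geq\Phi(z^2)$. Testing the eigenvalue equation with $(\psi_n-z)_+$ gives $\psi_n\leq z$. The truncation is inactive, so \textbf{(A0)} holds.

Next take $n\geq\Phi(\|p^\infty\|_{L^\infty})$. The fixed point argument of (a), with $g(0)=g_*/\int g_*f(0)\,\rd x$, gives a solution for $\Phi_n$ on $[0,T]$. The bounds \eqref{local}, and hence \eqref{global}, hold uniformly in $n$ and $T$. Let $t_-=\max(t-1,0)$ and $t_+=\min(t+1,T)$. Domination by the heat flow, the boundedness of $g_*$ and $\psi$, and \eqref{global} give
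\[
\|p(t)\|_{L^\infty}\leq C\|\phi(t_+)\|\|\gamma(t_-)\|\leq Ce^{\av{a(t_+)}+\av{b(t_-)}}\leq C\exp\int_{t_-}^{t_+}\av W\,\rd s\leq C.
\]
The third inequality uses \eqref{logder} for $\phi$ and $\av{\ell(t_-)}\leq0$. The fourth uses \eqref{local} and $M\leq D$. Hence one value of $n$ makes the truncation inactive for all $T$. With the normalization $\av{\phi(0)}=1$, Jensen's inequality and \eqref{global} bound $\int g_*f(0)\,\rd x$ from below, so $\|\gamma(0)\|\leq C$. We pass to the limit $T\to\infty$ as in (a). The bound on $p$ is preserved, so the limit is a solution for $\Phi$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Langevin agents with quadratic control cost and a Schr\"odinger potential bounded from below, discreteness of the spectrum gives global exponential stability under every interaction which satisfies \textbf{(A2)} and \textbf{(A3)}. The rate $\lambda\sqrt{1-\theta}$ is optimal. Discreteness is also necessary for an estimate which is uniform over bounded monotone interactions and whose rate does not depend on their size.

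Some cases remain open. Our notion of solution requires $W$ to be bounded in space, which excludes interactions such as the squared distance to the population mean. For unbounded local interactions we prescribed the initial hermitized density, and existence for a prescribed initial density is not proved here. The dissipation identity also uses the gradient structure of the drift and the quadratic control cost, so other dynamics will require a different functional.

\begin{thebibliography}{99}
\bibitem{BFT} K. Bakshi, D. D. Fan and E. A. Theodorou, ``Schr\"odinger approach to optimal control of large-size populations,'' arXiv:1810.06064, 2018.
\bibitem{GLNW} A. Guillin, D. Lu, B. Nectoux and L. Wu, ``Long time behavior of killed Feynman-Kac semigroups with singular Schr\"odinger potentials,'' arXiv:2411.13099.
\bibitem{Claeys} L. Claeys, A. Goldman, Z. Shen and N. He, ``A Schr\"odinger eigenfunction method for long-horizon stochastic optimal control,'' arXiv:2603.23173.
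\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, 2006.
\bibitem{Gueant} O. Gu\'eant, ``Mean field games equations with quadratic Hamiltonian: a specific approach,'' \emph{Math. Models Methods Appl. Sci.}, vol. 22, 2012.
\bibitem{SGU} I. Swiecicki, T. Gobron and D. Ullmo, ``Schr\"odinger approach to mean field games,'' \emph{Phys. Rev. Lett.}, vol. 116, 2016.
\bibitem{USG} D. Ullmo, I. Swiecicki and T. Gobron, ``Quadratic mean field games,'' \emph{Phys. Rep.}, vol. 799, 2019.
\bibitem{CLLP1} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, ``Long time average of mean field games,'' \emph{Netw. Heterog. Media}, vol. 7, 2012.
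\bibitem{CLLP2} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, ``Long time average of mean field games with a nonlocal coupling,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{CP} P. Cardaliaguet and A. Porretta, ``Long time behavior of the master equation in mean field game theory,'' \emph{Anal. PDE}, vol. 12, 2019.
\bibitem{CiP} M. Cirant and A. Porretta, ``Long time behaviour and turnpike solutions in mildly non-monotone mean field games,'' arXiv:2101.09965.
\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus and K. Eichinger, ``The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions,'' arXiv:2409.09193.
\bibitem{EJP} O. Ersland, E. R. Jakobsen and A. Porretta, ``Long time behaviour of mean field games with fractional diffusion,'' arXiv:2505.06183.
\bibitem{CM} M. Cirant and A. R. M\'esz\'aros, ``Long time behavior and stabilization for displacement monotone mean field games,'' preprint, 2024.
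\bibitem{CN} ``Long-time behavior of mean field games on $\Rb^d$ with common white noise and quadratic growth,'' arXiv:2612.17445.
\bibitem{CDB} M. Cirant and N. De Bernardi, ``The local turnpike property in mean field control and games with quadratic Hamiltonian,'' arXiv:2511.18923.
\bibitem{MS} V. Maz'ya and M. Shubin, ``Discreteness of spectrum and positivity criteria for Schr\"odinger operators,'' \emph{Ann. of Math.}, vol. 162, 2005.
\bibitem{Wang} F.-Y. Wang, ``Functional inequalities for empty essential spectrum,'' \emph{J. Funct. Anal.}, vol. 170, 2000.
\bibitem{Nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol. 80, 1958.
\end{thebibliography}
\end{document}
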